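\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hb}{\hat\beta}
\newcommand{\hs}{\hat\sigma}

\title{A Direct Proof of Model Selection Consistency\\ for Fast Approximate MM-Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast Approximate MM-Estimation (FAMM) makes robust bootstrap model selection affordable by reusing the weights of a single MM fit. Huang, Muller and Tarr derive its consistency by checking four properties of the bootstrap estimator and then invoking a general theorem of M\"uller and Welsh. We give a short, self-contained proof that expands the bootstrap loss once, as a bounded function of two bootstrap averages. It needs no moments of the bootstrap estimator, no asymptotic variance formula and no trace condition. The proof also accounts for the dependence of the weights and strata on the errors. It yields the exact cost of a superfluous variable, which shows that the sign condition on the loss must involve the weights.
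\end{abstract}

\section{Introduction}\label{sec:intro}

Robust model selection compares regression models through a bounded loss, so that a few outliers cannot decide the ranking. In-sample loss favours large models, and one remedy is to add a bootstrap estimate of prediction loss. \citet{shao} showed for least squares that the true model is identified when the bootstrap sample size $m$ is small relative to $n$. Each superfluous variable then contributes a variance of order $1/m$, which outweighs the improvement in fit. \citet{mw05} extended this idea to robust losses and estimators, using a bootstrap stratified by residuals. \citet{mw09} later treated generalised linear models.

Refitting a robust estimator on every bootstrap sample is expensive. The fast and robust bootstrap of \citet{sz}, applied to model selection by \citet{sv}, replaces each refit by a weighted least squares (WLS) fit and a linear correction. FAMM \citep{hmt} omits the correction and uses the weights of the full-model MM-estimator for all candidates. This makes it fast enough for use within the best subset method COMBSS \citep{moka}.

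The theoretical result of \citet{hmt} is that FAMM is model selection consistent when the criterion uses the same weights as the estimator. Their argument has two layers. They first verify a four-part Condition (C) on the limit, bias and variance of the bootstrap estimator, drawing on \citet{sv}. They then apply Theorem~1 of \citet{mw05}, which converts these properties, an asymptotic variance formula and a trace inequality into a statement about the loss. We know of no other proof.

Our proof works with the loss from the start. In every correct model, the bootstrap loss is a bounded function of the same two averages, a Gram matrix and a score. One Taylor expansion and the covariance formula for stratified sampling give its expectation to order $1/m$. Since the loss is bounded, nearly singular bootstrap samples are handled by bounding their probability. The comparison at order $1/m$ is due to Shao, and the separation of a bias term from a variance term is due to M\"uller and Welsh. Expanding the mean of a bounded function of sample moments is a classical device \citep[Section~27.7]{cramer}. We borrow these ideas, but none of the results of these works is used in the proof.

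Section~\ref{sec:prelim} sets out the notation and the criterion. Section~\ref{sec:main} states the conditions and deduces consistency from the expansion, and Section~\ref{sec:concl} concludes. The expansion is proved in Appendix~\ref{app:theory}, and Appendix~\ref{app:cond} completes the comparison with the earlier conditions.

\section{Preliminaries}\label{sec:prelim}

Let $y_i=x_i^\top\beta+\epsilon_i$ for $i=1,\dots,n$. The $x_i\in\mathbb R^p$ are non-random, $p$ is fixed, and the errors are independent with a common continuous distribution function $F$. A model is a set $\alpha\subseteq\{1,\dots,p\}$ of size $p_\alpha$. The candidate set $\A$ contains the true model $\alpha_0$, outside which $\beta$ vanishes. A model is \emph{correct} if it contains $\alpha_0$.

We write $\av a=n^{-1}\sum_i a_i$, $\bar x=\av x$ and $S=\av{xx^\top}$, and use $|\cdot|$ for the Euclidean and operator norms. Coefficient vectors are padded with zeros to length $p$. Similarly, for a positive definite matrix $A$, the matrix $A_\alpha^-$ is the inverse of its $\alpha\times\alpha$ block, padded with zeros. Thus $|A_\alpha^-|\le 1/\lambda_{\min}(A)$, and $A_\alpha^-Ab=b$ whenever $b$ vanishes outside $\alpha$.

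\subsection{MM-Estimation and Fixed Weights}

Let $\hb$ be the full-model MM-estimator \citep{yohai}, with residuals $r_i=y_i-x_i^\top\hb$ and auxiliary scale $\hat s$. Its score function $\psi(z)=zV(z)$ is bounded, and its weight function $V$ is bounded, continuous and non-negative. The weights are $w_i=V(r_i/\hat s)$, and the estimating equation is $\av{wrx}=0$. Put
\[
G=\av{wxx^\top},\qquad u=\av{w\epsilon x}.
\]
The estimating equation and the WLS fit of model $\alpha$ then read
\begin{equation}\label{eq:wls}
u=G(\hb-\beta),\qquad \hb_\alpha=G_\alpha^-(G\beta+u).
\end{equation}

\subsection{Stratified Bootstrap and Selection Criterion}

Fix the number of strata $H$. If $R_i$ is the rank of $r_i$, the strata are $Q_h=\{i:\lceil HR_i/n\rceil=h\}$. A bootstrap sample consists of $m/H$ independent uniform draws from each stratum, and each observation keeps its weight. Averages over $Q_h$ and over the bootstrap sample are written $\av\cdot_h$ and $\av\cdot^*$. Probability and expectation given the data are written $\P_*$ and $\E_*$. With $G^*=\av{wxx^\top}^*$ and $u^*=\av{w\epsilon x}^*$, the bootstrap WLS fit is
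\[
\hb_\alpha^*=(G^*)_\alpha^-(G^*\beta+u^*).
\]
A fit may be defined arbitrarily when the relevant block is singular.

Given a loss $\rho$, a scale estimate $\hs$ and a penalty $\delta(n)$, FAMM selects a minimiser $\hat\alpha_{m,n}$ over $\A$ of
\begin{equation}\label{eq:crit}
M_n(\alpha)=\hs^2\Big\{L(\hb_\alpha)+\frac{\delta(n)p_\alpha}{n}+\E_*L(\hb_\alpha^*)\Big\},
\qquad
L(b)=\frac1n\sum_{i=1}^n w_i\,\rho\Big(\frac{y_i-x_i^\top b}{\hs}\Big).
\end{equation}

\section{Model Selection Consistency of FAMM}\label{sec:main}

\subsection{Conditions and Main Result}

Let $s$ and $\sigma$ be the limits of $\hat s$ and $\hs$ in Condition (B) below. If the parameters were known, a generic error $\epsilon$ would receive the weight $W=V(\epsilon/s)$ and the stratum $T=\lceil HF(\epsilon)\rceil$. We assume $\E W>0$ and normalise $V$ so that $\E W=1$. This changes no estimator and amounts to rescaling $\delta(n)$. Define
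\begin{align*}
c_1&=\sigma^{-1}\E[W\rho'(\epsilon/\sigma)], & \tau&=\E[W^2\epsilon^2], & \bar\tau&=\E[\E(W\epsilon\mid T)^2],\\
c_2&=\sigma^{-2}\E[W\rho''(\epsilon/\sigma)], & \xi&=\E[W^2\epsilon], & \bar\xi&=\E[\E(W\mid T)\,\E(W\epsilon\mid T)],
\end{align*}
and $\lambda=\frac12c_2\tau+c_1\xi$. Note that $\tau>0$. We keep the lettering of \citet{hmt}, but have no need of their Condition (C).

\begin{enumerate}
\item[(A)] $\liminf\lambda_{\min}(S)>0$ and $\av{|x|^4}=O(1)$.
\item[(B)] $\hb-\beta=O_p(n^{-1/2})$, and $\hat s\to s>0$ and $\hs\to\sigma>0$ in probability.
\item[(D)] $m\to\infty$, $m=o(n^{1/2})$ and $\delta(n)=o(n/m)$.
\item[(E.1)] $\rho$, $\rho'$ and $\rho''$ are bounded, and $\rho''$ is uniformly continuous.
\item[(E.2)] At least one of the following holds:
\begin{enumerate}
\item[(a)] $\alpha_0$ contains an intercept and $\lambda>0$;
\item[(b)] $\bar x\to0$ and $c_2>0$;
\item[(c)] $c_1\xi=c_1\bar\xi=0$, $c_2>0$ and $\tau>\bar\tau$.
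\end{enumerate}
\item[(F)] For each incorrect $\alpha\in\A$, $\liminf\{L(\hb_\alpha)-L(\hb_{\alpha_0})\}>0$ almost surely.
\end{enumerate}

\begin{theorem}\label{thm}
Under these conditions, $\P\{\hat\alpha_{m,n}=\alpha_0\}\to1$. If, in place of (E.2), $\alpha_0$ contains an intercept, $\lambda<0$ and $\A$ contains another correct model, then $\P\{\hat\alpha_{m,n}=\alpha_0\}\to0$.
\end{theorem}

Condition (B) is only part of the earlier Condition (B), and (D) is unchanged. In particular, $\delta(n)=0$ is allowed. \citet{hmt} do not restate (E) and (F), so we follow the versions in \citet[conditions (v) and (viii)]{mw09}, where the loss is taken to be constant for large arguments.

The sign condition (E.2) requires comment. The theory of \citet{mw05} has an intercept in every model \citep[see][Section~3.2]{mw09}. Moreover, \citet[Appendix~A.3]{hmt} treat the weights as non-random and use $\E[w_i^2\epsilon_i]=0$, that is, $\xi=0$. Their setting is therefore case (a) with $\xi=0$, where the requirement reduces to $c_2>0$. For non-random weights, this is exactly M\"uller and Welsh's condition $\E\rho''(\epsilon/\sigma)>0$. MM weights depend on the errors, however, and must stay inside the expectation. Appendix~\ref{app:cond} shows that the unweighted condition implies $c_2>0$ for the usual losses, and that for an arbitrary loss it does not ensure consistency. By the second part of Theorem~\ref{thm}, the condition in (a) cannot be improved, except possibly at $\lambda=0$.

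Cases (b) and (c) need no intercept. If the errors are symmetric and $V$ and $\rho$ are even, then $c_1=\xi=0$. The inequality $\tau>\bar\tau$ says that $W\epsilon=s\psi(\epsilon/s)$ is not a function of $T$. It holds whenever $\psi(\cdot/s)$ is strictly monotone on an interval of positive probability.

\subsection{Proof of Consistency}

The numbers $\bar x^\top S_\alpha^-x_i$ are the least squares fitted values when the constant $1$ is regressed on the variables in $\alpha$. Their mean square is $q_\alpha=\bar x^\top S_\alpha^-\bar x$, so $0\le q_\alpha\le1$. Put $\ell_\alpha=\av{(\bar x^\top S_\alpha^-x)(x^\top S_\alpha^-x)}$ and
\[
\Lambda_\alpha=\tfrac12c_2(\tau p_\alpha-\bar\tau q_\alpha)+c_1(\xi\ell_\alpha-\bar\xi q_\alpha).
\]
The following expansion is proved in Appendix~\ref{app:theory}.

\begin{proposition}\label{prop}
Assume (A), (B), (D) and (E.1). Every model satisfies
\begin{equation}\label{eq:all}
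\E_*L(\hb_\alpha^*)=L(\hb_\alpha)+o_p(1),
\end{equation}
and every correct model satisfies
\begin{equation}\label{eq:correct}
L(\hb_\alpha)=L(\beta)+o_p(m^{-1}),\qquad
\E_*L(\hb_\alpha^*)=L(\beta)+m^{-1}\Lambda_\alpha+o_p(m^{-1}).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
By (D), the penalty term in \eqref{eq:crit} is $o(m^{-1})$. For an incorrect model, \eqref{eq:all} gives
\[
\hs^{-2}\{M_n(\alpha)-M_n(\alpha_0)\}=2\{L(\hb_\alpha)-L(\hb_{\alpha_0})\}+o_p(1),
\]
which by (F) is positive with probability tending to one. For a correct model $\alpha\ne\alpha_0$, \eqref{eq:correct} gives
\[
m\hs^{-2}\{M_n(\alpha)-M_n(\alpha_0)\}=\Lambda_\alpha-\Lambda_{\alpha_0}+o_p(1).
\]
With an intercept, all the fitted values equal $1$. Then $q_\alpha=1$, $\ell_\alpha=p_\alpha$, and
\[
\Lambda_\alpha-\Lambda_{\alpha_0}=\lambda\,(p_\alpha-p_{\alpha_0}).
\]
This settles case (a) and the converse. In case (b), $q_\alpha$ and $\ell_\alpha$ tend to zero, so the difference tends to $\frac12c_2\tau(p_\alpha-p_{\alpha_0})>0$. In case (c), it is at least $\frac12c_2(\tau-\bar\tau)>0$, because $q_\alpha-q_{\alpha_0}\le1\le p_\alpha-p_{\alpha_0}$. Since $\A$ is finite, the theorem follows.
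\end{proof}

\subsection{Robust COMBSS}

With probability tending to one, $\alpha_0$ strictly beats all other members of $\A$ at once. It therefore also wins in any data-dependent subfamily that contains it. Take $\A$ to be the set of models that COMBSS can propose, and suppose that $\alpha_0$ is proposed with probability tending to one. Then, with probability tending to one, criterion \eqref{eq:crit} retains $\alpha_0$ among the proposals of its size and selects it from the resulting path. This is the consequence drawn in \citet[Section~3.3]{hmt}. Like their deduction, it concerns \eqref{eq:crit} itself, without the additional rescaling of the data in their Algorithm~2.

\section{Conclusion}\label{sec:concl}

The consistency of FAMM follows from a law of large numbers and one expansion of a bounded loss. When the models contain an intercept, the bootstrap acts as a penalty of $\sigma^2\lambda/m$ per superfluous variable, whatever the number of strata. As in the earlier theory, the result concerns a fixed number of predictors, a smooth loss and the exact bootstrap expectation.

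\begin{thebibliography}{9}
\bibitem[Cram\'er(1946)]{cramer} Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.
\bibitem[Huang et~al.(2026)]{hmt} Huang, M., Muller, S., and Tarr, G. (2026). Robust best subset selection via fast approximate MM-estimation. arXiv:2606.27638.
\bibitem[Moka et~al.(2024)]{moka} Moka, S., Liquet, B., Zhu, H., and Muller, S. (2024). COMBSS: best subset selection via continuous optimization. \emph{Statistics and Computing}, 34:75.
\bibitem[M\"uller and Welsh(2005)]{mw05} M\"uller, S. and Welsh, A.~H. (2005). Outlier robust model selection in linear regression. \emph{Journal of the American Statistical Association}, 100:1297--1310.
\bibitem[M\"uller and Welsh(2009)]{mw09} M\"uller, S. and Welsh, A.~H. (2009). Robust model selection in generalized linear models. \emph{Statistica Sinica}, 19:1155--1170. Numbering follows arXiv:0711.2349.
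\bibitem[Salibian-Barrera and Van Aelst(2008)]{sv} Salibian-Barrera, M. and Van Aelst, S. (2008). Robust model selection using fast and robust bootstrap. \emph{Computational Statistics \& Data Analysis}, 52:5121--5135.
\bibitem[Salibian-Barrera and Zamar(2002)]{sz} Salibian-Barrera, M. and Zamar, R.~H. (2002). Bootstrapping robust estimates of regression. \emph{Annals of Statistics}, 30:556--582.
\bibitem[Shao(1996)]{shao} Shao, J. (1996). Bootstrap model selection. \emph{Journal of the American Statistical Association}, 91:655--665.
\bibitem[Yohai(1987)]{yohai} Yohai, V.~J. (1987). High breakdown-point and high efficiency robust estimates for regression. \emph{Annals of Statistics}, 15:642--656.
\end{thebibliography}

\appendix
\section{Theoretical Results}\label{app:theory}

This appendix proves Proposition~\ref{prop}. By (A), $\max_i|x_i|=O(n^{1/4})$, so (B) gives $d:=\max_i|r_i-\epsilon_i|=o_p(1)$. Since $w_ir_i=\hat s\psi(r_i/\hat s)$, we also have
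\begin{equation}\label{eq:bdd}
\max_i|w_i\epsilon_i|\le\hat s\sup|\psi|+d\sup V.
\end{equation}

\subsection{Sample Averages}

\begin{lemma}\label{lem}
Let $f_i$ be a fixed product of factors chosen from $w_i$, $w_i\epsilon_i$, $\rho'(\epsilon_i/\hs)$ and $\rho''(\epsilon_i/\hs)$. Let $\phi(\epsilon)$ be the corresponding product of $W$, $W\epsilon$, $\rho'(\epsilon/\sigma)$ and $\rho''(\epsilon/\sigma)$. If $k_i$ is a fixed monomial of degree at most three in the entries of $x_i$, then
\[
\av{fk}_h=\E[\phi(\epsilon)\mid T=h]\,\av k+o_p(1),\qquad \av{fk}=\E[\phi(\epsilon)]\,\av k+o_p(1).
\]
\end{lemma}

\begin{proof}
The rank $R_i$ lies between $\#\{j:\epsilon_j<\epsilon_i-2d\}$ and $\#\{j:\epsilon_j\le\epsilon_i+2d\}$. The Glivenko--Cantelli theorem and the uniform continuity of $F$ give $\max_i|R_i/n-F(\epsilon_i)|=o_p(1)$. Write $T_i=\lceil HF(\epsilon_i)\rceil$. As $F(\epsilon_i)$ is uniformly distributed, $\max_i\P\{i\notin Q_{T_i}\}\to0$. By the continuity of $V$, $\rho'$ and $\rho''$, the differences
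\[
\Delta_i=f_i1\{i\in Q_h\}-\phi(\epsilon_i)1\{T_i=h\}
\]
therefore tend to zero in probability, uniformly in $i$. By \eqref{eq:bdd}, they are bounded by a constant on the event $\{d\le1,\ \hat s\le2s\}$. Hence $\av{\Delta^4}=o_p(1)$, and
\[
|\av{\Delta k}|\le\av{\Delta^4}^{1/4}\av{|k|^{4/3}}^{3/4}=o_p(1).
\]
The average $\av{\phi(\epsilon)1\{T=h\}k}$ has independent terms, and its variance is $O(n^{-1}\av{k^2})=O(n^{-1/2})$. It thus differs from its mean by $o_p(1)$. Multiplying by $n/|Q_h|\to H$ gives the first claim, and summing over $h$ instead gives the second.
\end{proof}

Convergence in probability can be checked by passing to almost surely convergent subsequences. We may therefore fix a realisation of the data along which $d\to0$, $\hat s\to s$, $\hs\to\sigma$ and $m|\hb-\beta|\to0$, and along which the finitely many instances of Lemma~\ref{lem} used below hold with $o(1)$ in place of $o_p(1)$. From now on, only the bootstrap sample is random. The constants $C$ depend neither on that sample nor on $n$, which is taken to be large.

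The $w_i$ and $w_i\epsilon_i$ are now bounded. Lemma~\ref{lem} and \eqref{eq:wls} give $G=S+o(1)$ and $u=o(m^{-1})$. With $g=\nabla L(\beta)$ and $J=\nabla^2L(\beta)$, the lemma also gives
\begin{equation}\label{eq:gJ}
g=-c_1\bar x+o(1),\qquad J=c_2S+o(1).
\end{equation}
By (A) and (E.1), $L$ and its first two derivatives are bounded uniformly in $n$. Let $\omega$ be the modulus of continuity of $\rho''$. Splitting the sum at $|x_i|=K$ shows that, for every $K>0$,
\begin{equation}\label{eq:equi}
|\nabla^2L(\beta+t)-J|\le C\{\omega(K|t|/\hs)+K^{-2}\}.
\end{equation}
The left-hand side therefore tends to zero with $t$, uniformly in $n$.

\subsection{Bootstrap Averages}

Write $\|Z\|_\nu=(\E_*|Z|^\nu)^{1/\nu}$. The draws are independent, and each stratum size is within $1$ of $n/H$. For any numbers $a_i$ and $b_i$, it follows that
\begin{align}
\E_*\av a^*&=H^{-1}\textstyle\sum_h\av a_h=\av a+O(n^{-1}\av{|a|}),\label{eq:mean}\\
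m\operatorname{Cov}_*(\av a^*,\av b^*)&=H^{-1}\textstyle\sum_h\{\av{ab}_h-\av a_h\av b_h\},\label{eq:cov}\\
\|\av a^*-\av a\|_\nu&\le Cm^{-1/2}\av{|a|^\nu}^{1/\nu}\qquad(\nu=2,4).\label{eq:mom}
\end{align}
For $\nu=4$, we used $\E(\sum Z_j)^4\le\sum\E Z_j^4+3(\sum\E Z_j^2)^2$ for independent centred $Z_j$. Put $D=G^*-G$. Applying \eqref{eq:mean} and \eqref{eq:mom} to each entry gives
\begin{equation}\label{eq:orders}
\E_*u^*=o(m^{-1}),\qquad \|u^*\|_4=O(m^{-1/2}),\qquad \|D\|_2=O(m^{-1/2}).
\end{equation}

Choose $c>0$ with $G\succeq3cI$, and let $\mathcal E=\{G^*\succeq cI\}$. Let $G_K$ and $G_K^*$ be $G$ and $G^*$ with the terms for which $|x_i|>K$ set to zero. Since $|G-G_K|\le C/K^2$, we can fix $K$ so that $G_K\succeq2cI$. Now $G^*\succeq G_K^*$, and the terms of $G_K^*$ are bounded. Markov's inequality and \eqref{eq:mom} with $\nu=4$ give
\begin{equation}\label{eq:bad}
\P_*(\mathcal E^c)\le\P_*\{|G_K^*-G_K|>c\}=O(m^{-2}).
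\end{equation}

\subsection{Expansion of the Loss}

Fix $\alpha$, and write $P=G_\alpha^-=S_\alpha^-+o(1)$. On $\mathcal E$, the matrix $P^*=(G^*)_\alpha^-$ is bounded and satisfies
\begin{equation}\label{eq:res}
P^*-P=-PDP^*.
\end{equation}
By \eqref{eq:orders}--\eqref{eq:res}, the quantities $D$, $u^*$ and $P^*-P$ tend to zero in $\P_*$-probability. Hence so does
\[
\hb_\alpha^*-\hb_\alpha=P^*(G^*\beta+u^*)-P(G\beta+u).
\]
Since $L$ is bounded and Lipschitz uniformly in $n$, this proves \eqref{eq:all}.

Now let $\alpha$ be correct. Then $\hb_\alpha-\beta=Pu=o(m^{-1})$, which proves the first part of \eqref{eq:correct}. For the second part, define $R^*$ by
\begin{equation}\label{eq:taylor}
L(\hb_\alpha^*)-L(\beta)=g^\top Pu^*-g^\top PDPu^*+\tfrac12(Pu^*)^\top J(Pu^*)+R^*.
\end{equation}
On $\mathcal E$, identity \eqref{eq:res} shows that $t=\hb_\alpha^*-\beta$ satisfies
\[
t=P^*u^*=Pu^*-PDPu^*-PD(P^*-P)u^*.
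\]
Substituting this into Taylor's formula for $L(\beta+t)$ gives $|R^*|\le C\eta^*|u^*|(|u^*|+|D|)$, where
\[
\eta^*=|P^*-P|+\sup_{0\le\theta\le1}|\nabla^2L(\beta+\theta t)-J|.
\]
On $\mathcal E^c$, set $\eta^*=1$. There the left-hand side of \eqref{eq:taylor} is bounded and $|u^*|\le1+|u^*|^2$. So in both cases
\[
|R^*|\le C\eta^*|u^*|(|u^*|+|D|)+C1_{\mathcal E^c}.
\]
The variable $\eta^*$ is bounded and, by \eqref{eq:equi}, tends to zero in $\P_*$-probability. Thus $\|\eta^*\|_4\to0$. H\"older's inequality, \eqref{eq:orders} and \eqref{eq:bad} give
\[
\E_*|R^*|\le C\|\eta^*\|_4\|u^*\|_4(\|u^*\|_2+\|D\|_2)+O(m^{-2})=o(m^{-1}).
\]

It remains to average the three explicit terms in \eqref{eq:taylor}. The first has mean $o(m^{-1})$, because $\E_*u^*=o(m^{-1})$. For the same reason, the other two means are covariances up to $o(m^{-1})$. Formula \eqref{eq:cov} and Lemma~\ref{lem} give
\begin{align*}
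m\,\E_*[DPu^*]&=\xi\av{xx^\top S_\alpha^-x}-\bar\xi\,SS_\alpha^-\bar x+o(1),\\
m\,\E_*[u^*u^{*\top}]&=\tau S-\bar\tau\,\bar x\bar x^\top+o(1).
\end{align*}
Using \eqref{eq:gJ}, $S_\alpha^-SS_\alpha^-=S_\alpha^-$ and $\operatorname{trace}(S_\alpha^-S)=p_\alpha$, we obtain
\[
m\{\E_*L(\hb_\alpha^*)-L(\beta)\}=c_1(\xi\ell_\alpha-\bar\xi q_\alpha)+\tfrac12c_2(\tau p_\alpha-\bar\tau q_\alpha)+o(1)=\Lambda_\alpha+o(1).
\]
This completes the proof of Proposition~\ref{prop}. \qed

\section{Comparison of Conditions}\label{app:cond}

Nothing in this appendix is needed for the proof.

\subsection{Condition (A)}

\citet{hmt} require $G$ to have a limit of full rank and $\av{w^2|x|^4}$ to be bounded. The first requirement implies our eigenvalue bound, because $G\preceq(\sup V)S$. The second is equivalent to our moment bound provided $\max_i|x_i|=o(n^{1/2})$, which holds whenever $S$ converges.

One direction is clear, since the weights are bounded. For the other, the proviso and (B) give $d=o_p(1)$. Hence there are $c>0$ and an interval $I$ of probability $\pi>0$ such that, with probability tending to one, $w_i\ge c1\{\epsilon_i\in I\}$ for all $i$. The ratio $\av{|x|^41\{\epsilon\in I\}}/\av{|x|^4}$ lies in $[0,1]$ and has mean $\pi$, so it is at least $\pi/2$ with probability at least $\pi/2$. Thus $\av{w^2|x|^4}=O_p(1)$ forces $\av{|x|^4}=O(1)$.

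\subsection{Condition (E.2)}

Suppose that $V$ is even and non-increasing in $|z|$. Suppose also that $\rho''(z)\ge0$ for $|z|\le b$ and $\rho''(z)\le0$ for $|z|\ge b$, as for the bisquare loss or a smoothed truncated square, and that $v_b=V(b\sigma/s)>0$. Then $(W-v_b)\rho''(\epsilon/\sigma)\ge0$, and so
\[
\sigma^2c_2\ge v_b\,\E\rho''(\epsilon/\sigma).
\]
For such losses, the unweighted condition $\E\rho''(\epsilon/\sigma)>0$ implies $c_2>0$.

An artificial example shows that the unweighted condition does not suffice in general. Take standard normal errors with density $\varphi$, $\sigma=1$, and bisquare weights that vanish for $|\epsilon|\ge a$. Let $\rho=\rho_1+K\rho_2$, where $\rho_1(z)=e^{-z^2/2}$ and $\rho_2$ is smooth and even, vanishes on $[-a,a]$, and rises monotonically to a positive constant on a bounded interval beyond $a$. Integration by parts gives
\[
c_2=-\int(W\varphi)'\rho_1'<0,\qquad \E\rho_2''(\epsilon)=\E[\epsilon\rho_2'(\epsilon)]>0.
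\]
For large $K$, we therefore have $\E\rho''(\epsilon)>0$, although $c_1=0$ and $\lambda<0$. Let $\A$ consist of $\alpha_0$, with an intercept, and one larger model, so that (F) is vacuous. By Theorem~\ref{thm}, FAMM selects the larger model with probability tending to one.

\end{document}
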